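# Representation and Identification Results for the Number of Latents in Analytic Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many continuous hidden variables are needed to make observed variables independent when no relation is assumed linear. All variables are bounded, and the densities of the observed variables given the latents are positive and real-analytic. We prove that $k\ge1$ latents suffice if and only if the observed density is a countable mixture of uniformly analytic product densities with weights $O(\exp(-cj^{1/k}))$. For $m$ scalar indicators, $m-1$ latents always suffice. Any smaller number can be identified and consistently estimated, provided the latents have a joint density and each indicator depends generically on all of them. In sparse graphs, the number needed can be smaller than d-separation suggests. If each pair among three groups of indicators shares $d$ latents, and all $3d$ are independent, then $\lfloor\omega d\rfloor+1$ latents reproduce the distribution exactly, where $\omega$ is the exponent of matrix multiplication. Conversely, representing one explicit such distribution with $k$ latents gives, for every $\epsilon>0$, an algorithm that multiplies $n\times n$ zero-one matrices in $O(n^{k/d+\epsilon})$ bit operations.

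**Keywords:** latent variable models, d-separation, non-linear factor analysis, tensor rank

## 1 Introduction

A factor model explains the dependence among observed variables by a few hidden ones that d-separate them. The smallest number of latents that can do this is a standard definition of the dimensionality of a set of indicators (McDonald, 1981). In linear models it is studied through the covariance matrix.

Silva and Scheines (2005) investigated what survives when the latents are related non-linearly but the indicators remain linear. The first feature they tried to identify was which hidden variables exist. They found that covariances cannot settle this: four variables can satisfy all tetrad constraints although no single latent d-separates them. They suggested that information beyond second moments might help, and they used finite mixtures to approximate the non-linear distribution.

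This paper studies the number of latents with linearity removed from the indicators as well. We assume instead that the variables are bounded and that the conditional densities of the indicators are positive and analytic. Under these assumptions, mixtures determine the answer. A model with $k$ continuous latents exists exactly when there is a countable latent class model, with uniformly analytic components, whose class probabilities decay like $\exp(-cj^{1/k})$.

Since this condition is sufficient as well as necessary, it lets us construct latent variables. We use it to find the exact range in which the number of latents is identifiable for scalar indicators that depend generically on every latent. We also use it to exhibit a graph with six independent latents, all needed for d-separation, whose distributions can all be generated with five.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the consequences for model selection. Section 5 contains the representation theorem, and Section 6 applies it to identification. Proofs are in the Appendix.

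## 2 Related work

In linear models, ranks of cross-covariance matrices are governed by trek separation (Sullivant et al., 2010), which explains the constraints used by algorithms such as that of Silva et al. (2006). Spirtes (2013) extends the entailed constraints to partially non-linear models. The classical parameter count for linear factor analysis leaves testable constraints when $(m-k)^2>m+k$ (Ledermann, 1937).

Two recent methods allow non-linear indicators. Prashant et al. (2025) use the rank of the Jacobian of a regression. They assume that the posterior of the latents depends on the data through a statistic of the same dimension as the latents. Li et al. (2026) use the rank of a cross-Hessian, assuming that the conditional scores are affine in the latents. Both compare two groups of variables, and two disjoint groups among $m$ variables give a rank of at most $\lfloor m/2\rfloor$. Hu and Schennach (2008) and Zheng et al. (2025) identify the latents themselves under injectivity assumptions on conditional operators. We make none of these assumptions, and we recover only the number of latents.

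For a latent with finitely many values, see Allman et al. (2009) and Kwon and Mbakop (2021). For discrete items, one latent is known to suffice under weak restrictions (Suppes and Zanotti, 1981; Levine, 2003). Eigenvalues of analytic kernels are known to decay quickly (Little and Reade, 1984). We know of no earlier converse that constructs positive analytic conditional densities with a prescribed number of latents.

Several of our tools are borrowed. Discretizing a mixing distribution by matching moments is standard (Ghosal and van der Vaart, 2001). Distinguishing analytic functions of different numbers of variables by counting goes back to Kolmogorov and Tikhomirov (1959). Absorbing a small signed term into a mixture of products is familiar from separable quantum states (Braunstein et al., 1999). Our coding lemma adapts evaluation and interpolation from algebraic complexity (Bürgisser et al., 1997).

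The closest precedent for Section 6.2 is due to Chitambar et al. (2008). They showed that $\omega$ governs the stochastic conversion of three-party entanglement into pairwise entanglement. Christandl et al. (2019) study the corresponding tensors for other graphs. Our result concerns exact equality of ordinary probability distributions. Its converse truncates a tensor power, an idea also used by Vrana (2022).

## 3 Approach

Let the observed variables be divided into $m\ge2$ *blocks* $X_1,\dots,X_m$. A block may be a single variable. Densities are taken with respect to the uniform probability measure. A function on a closed cube is *analytic* if it extends holomorphically to a complex neighborhood of the cube.

A *$k$-factor model* satisfies the following assumptions:

A1. every observed variable lies in $[-1,1]$, and the latent vector $L$ has an arbitrary distribution $\nu$ on $[-1,1]^k$;

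A2. the blocks are mutually independent given $L$;

A3. each conditional density $f_i(x_i\mid l)$ is positive and analytic in $(x_i,l)$.

Relations among the latents are unrestricted, and edges within a block are allowed. The observed density is

$$p(x)=\int\prod_{i=1}^m f_i(x_i\mid l)\,\nu(dl).\tag{1}$$

The *factor dimension* $\dim(p)$ is the least $k$ for which $p$ has a $k$-factor model. It is zero when the blocks are independent.

Let $E_\delta=\{\cos t:|\mathrm{Im}\,t|<\delta\}$, an ellipse around $[-1,1]$. We write $\|u\|_\delta$ for the supremum of the holomorphic extension of $u$, in absolute value, when every argument ranges over $E_\delta$. Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal Legendre polynomials, so that $|\varphi_a|\le\sqrt{2a+1}$ on $[-1,1]$. For a multi-index $\beta$, put $\varphi_\beta(l)=\prod_h\varphi_{\beta_h}(l_h)$ and $|\beta|=\sum_h\beta_h$.

One of our theorems needs genericity. Following Silva and Scheines (2005), we randomize the measurement part and leave the latent distribution fixed. Start from any $k$-factor model with scalar blocks and conditional densities $f_i^0$. Fix $\rho\in(0,1)$ and set

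$$f_i(x\mid l)=f_i^0(x\mid l)+\varepsilon\sum_{a\ge1}\sum_{\beta}\xi_{i,a,\beta}\,\rho^{a+|\beta|}\varphi_a(x)\varphi_\beta(l).\tag{2}$$

Here the $\xi_{i,a,\beta}$ are independent and uniform on $[-1,1]$, and $\varepsilon>0$ is any number small enough that A3 holds for all values of $\xi$. A property is *generic* if it holds with probability one under (2), whatever the starting model. This is in the spirit of prevalence (Hunt et al., 1992).

- GOAL: *to decide from the observed distribution how many latents are needed to d-separate the blocks, and to relate this number to the graph that generated the data.*

## 4 Application: choosing the number of latents

A natural procedure is to fit flexible factor models and keep the one with the fewest latents. Our results describe its behavior at the population level:

1. under A1–A3, Theorem 1 says exactly which values of $k$ fit;
2. if "analytic" is weakened to "infinitely differentiable," one latent always fits (Theorem 2);
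3. if $m$ scalar indicators depend generically on $k\le m-2$ latents that have a joint density, the procedure returns $k$ (Theorem 3);
4. for some sparse graphs it returns too few latents for *every* choice of analytic mechanisms (Theorem 4).

The last point is illustrated by the *triangle graph* $G_d$. It has three blocks and $3d$ independent latents. Each pair of blocks has $d$ common parents, which are not parents of the third block. Any set of latents of $G_d$ that d-separates the three blocks must contain all $3d$.

A specific distribution $p_d$ for this graph will be useful. Each latent is uniform and has two pure indicators, one in each of its two blocks. Every indicator has conditional density

$$f(y\mid l)=\sum_{a\ge0}5^{-a}\varphi_a(y)\varphi_a(l).\tag{3}$$

This function is analytic, and it is positive because $\sum_{a\ge1}(2a+1)5^{-a}=7/8$.

The distribution $p_2$ consists of six mutually independent pairs of indicators. Nevertheless, its three blocks have an exact five-factor model. The five factors are new variables, not a subset of the original six.

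## 5 Main results

An *$r$-class model* is a mixture of at most $r$ distributions, each of which makes the blocks independent. We begin with a standard approximation property.

**Lemma 1** *If $p$ has a $k$-factor model, there are $C,c>0$ such that, for every integer $D\ge0$, the density $p$ is uniformly within $Ce^{-cD}$ of an $(mD+1)^k$-class model.*

Our main theorem replaces approximation by exact expansion, and the condition then becomes sufficient.

**Theorem 1** *Let $p$ be a positive analytic density for $m\ge2$ blocks, and let $k\ge1$. The following are equivalent:*

1. *$p$ has a $k$-factor model.*
2. *For some $C,c,\delta>0$,*
$$p(x)=\sum_{j\ge1}\pi_j\prod_{i=1}^m v_{ij}(x_i),\qquad 0\le\pi_j\le Ce^{-cj^{1/k}},$$
*where the $v_{ij}$ are probability densities with $\|v_{ij}\|_\delta\le C$.*
3. *For some $C,c,\delta>0$,*
$$p(x)=\sum_{j\ge1}\lambda_j\prod_{i=1}^m u_{ij}(x_i),\qquad |\lambda_j|\le Ce^{-cj^{1/k}},$$
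*where the $\lambda_j$ are real and the $u_{ij}$ are real functions with $\|u_{ij}\|_\delta\le1$.*

*When these hold, the latents can be chosen to have a positive analytic density.*

The theorem needs no genericity or faithfulness. The functions that have an expansion of the third kind form a vector space, so the $k$-factor class is the set of positive densities in a vector space. In particular, pooling finitely many subpopulations that each have a $k$-factor model, with $k\ge1$, never requires an additional latent.

The main work is to pass from 3 to 1. Term $j$ is encoded in the latents by polynomials of degree $O(j^{1/k})$, chosen so that different terms do not interact when the latents are integrated out. The decay of $\lambda_j$ is then just enough for analyticity.

For two blocks, the criterion is explicit. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the non-linear canonical correlations, that is, the singular values of the conditional expectation operator between the blocks.

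**Corollary 1** *A positive analytic density for two blocks has a $k$-factor model, $k\ge1$, if and only if $\sigma_j\le Ce^{-cj^{1/k}}$ for some $C,c>0$.*

For example, two blocks of $p_d$ have singular values $25^{-|\alpha|}$, where $\alpha$ ranges over multi-indices of length $d$. Each pair of blocks therefore has factor dimension exactly $d$.

Smoothness alone would not give a useful notion of dimension.

**Theorem 2** *Every positive $C^\infty$ density on a product of closed cubes has a representation (1) with one continuous latent and positive $C^\infty$ conditional densities.*

## 6 Learning a nonparametric model

### 6.1 Learning the number of latents

Suppose that the $m$ blocks are scalar and that we have $n$ independent observations. Consider the moments

$$E\prod_{i=1}^m\varphi_{\alpha_i}(X_i),\qquad 0\le\alpha_i\le\lceil\log n\rceil .$$

Let $\hat r_n$ be the least $r$ such that some $r$-class model matches all their sample values to within $n^{-1/4}$. The empirical distribution is an $n$-class model, so $\hat r_n$ is well defined.

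**Theorem 3** *Let there be $m\ge2$ scalar blocks.*

1. *Every positive analytic density has $\dim(p)\le m-1$.*
2. *Let $k\ge1$, let the latents have any joint density, and draw the conditional densities by (2). With probability one,*
$$\dim(p)=\min(k,m-1)\qquad\text{and}\qquad\frac{\log\hat r_n}{\log\log n}\longrightarrow\min(k,m-1).$$

All models with $k\ge m-1$ thus describe the same set of densities, while every $k\le m-2$ is generically distinguished from all other values. So $k+2$ indicators are necessary and sufficient to identify that there are $k$ latents. Pure indicators are not required. For comparison, the 3-clustering assumption discussed by Silva and Scheines (2005) requires $3k$ pure linear indicators.

### 6.2 Sparse graphs

Let $G$ be a graph with $K$ independent latents, each a parent of at least one block, and no edges between blocks. A *model for $G$* satisfies A1–A3, with $f_i$ depending only on the latents in the parent set $\mathrm{pa}(i)$. Write $[b]=\{1,\dots,b\}$. For an integer $b\ge2$, define the $m$-way tensor

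$$T_G(b)=\sum_{a\in[b]^K}\mathbf e_{a_{\mathrm{pa}(1)}}\otimes\cdots\otimes\mathbf e_{a_{\mathrm{pa}(m)}},$$

where $\mathbf e$ denotes a standard basis vector. Its rank is the least number of real product tensors that sum to it. The displayed sum has $b^K$ terms, which corresponds to conditioning on all the latents. A shorter sum may exist.

For the triangle graph, $T_{G_d}(b)$ is the tensor of $n\times n$ matrix multiplication with $n=b^d$. Its rank is $n^{\omega+o(1)}$, where $\omega$ is the same over the real and complex numbers (Bürgisser et al., 1997).

Let $\omega_{\rm bit}$ be the infimum of those $w$ for which the integer product of two $n\times n$ zero-one matrices can be computed in $O(n^w)$ bit operations. Clearly $\omega_{\rm bit}\ge2$.

**Theorem 4**

1. *Let $k\ge1$. If $T_G(b)$ has rank at most $b^k$ for some $b\ge2$, then the observed density of every model for $G$ has a $k$-factor model.*
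2. *Every model for $G_d$ has $\dim(p)\le\lfloor\omega d\rfloor+1$.*
3. *The distribution $p_d$ satisfies*
$$\omega_{\rm bit}\,d\ \le\ \dim(p_d)\ \le\ \lfloor\omega d\rfloor+1 .$$

Strassen's (1969) algorithm already replaces 18 latents by 17, because $7^6<2^{17}$. The bound $\omega<2.38$ of Coppersmith and Winograd (1990) replaces six by five, and it gives $\dim(p)<3d$ for every $d\ge2$. A recent preprint reports $\omega\le9/4$ (OpenAI, 2026); we do not rely on it.

In the other direction, $\dim(p_2)$ is either four or five. If it is four, then $\omega_{\rm bit}=2$.

The counterexamples of Silva and Scheines (2005) use specially chosen latent covariances. The disagreement between dimension and d-separation in Theorem 4 holds for every model for $G_d$ with $d\ge2$. It cannot be removed by excluding a set of parameters of measure zero.

### 6.3 Final remarks

Theorem 4 does not determine $\dim(p_d)$ exactly. Its upper bound involves algebraic complexity and its lower bound involves bit complexity, and we have not closed that gap. For three or more blocks, we also do not know whether the approximation property of Lemma 1 is by itself sufficient for a $k$-factor model.

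The estimator of Section 6.1 establishes consistency. It works on a $\log\log n$ scale and is not proposed as a practical method, so we report no experiments. Unbounded variables, including Gaussian ones, fall outside A1.

## 7 Conclusion

For bounded variables with positive analytic conditional densities, we gave a necessary and sufficient condition for the existence of $k$ latents that d-separate the observed blocks. When scalar indicators depend generically on all the latents and the latents have a density, their number is identifiable up to two fewer than the number of indicators. In sparse graphs, the model with the fewest latents can have fewer than the true graph, and in the triangle the saving is tied to the complexity of matrix multiplication. It remains open to find the factor dimension of general graphs with dependent latents.

## A Appendix

The positive constants $C$ and $c$ may depend on the model and may change between occurrences. A *product* is a function $\prod_iu_i(x_i)$, and its *size* is $\prod_i\|u_i\|_\delta$. We use four standard facts. The first two follow from their one-variable versions (Trefethen, 2013, Chapter 8).

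S1. A polynomial $P$ of degree at most $D$ in each of $k$ variables satisfies $\|P\|_\delta\le e^{k\delta D}\sup_{[-1,1]^k}|P|$.

S2. Let $f(x,l)$ be analytic, and let $f^D$ be its Chebyshev truncation to degree $D$ in each coordinate of $l$. For some $\delta>0$, we have $\|f(\cdot,l)-f^D(\cdot,l)\|_\delta\le Ce^{-cD}$ for all $l$ in the cube. Also, the Legendre coefficient of index $\alpha$ of a function $u$ is at most $C\|u\|_\delta e^{-c|\alpha|}$ in absolute value, with constants depending only on $\delta$ and the dimension.

S3. (Carathéodory.) Given a probability measure on $[-1,1]^k$, there is a probability measure with at most $N^k$ atoms that agrees with it on all polynomials of degree less than $N$ in each variable.

S4. (Brudnyi and Ganzburg, 1973.) If $S\subseteq[-1,1]^k$ has uniform probability $\mu>0$ and $P$ has total degree at most $D$, then $\sup_{[-1,1]^k}|P|\le(4k/\mu)^D\sup_S|P|$.

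**Proof of Lemma 1:** By S2, $\prod_if_i$ is uniformly within $Ce^{-cD}$ of $\prod_if_i^D$, which has degree at most $mD$ in each latent. By S3, there is a probability measure $\nu'$ with at most $(mD+1)^k$ atoms that gives this polynomial the same integral as $\nu$, for every $x$. Then $\int\prod_if_i\,d\nu'$ is the required model. □

The next three lemmas prepare the proof of Theorem 1.

**Lemma 2** *Let $p$ be given by (1), and let $b\ge2$ be an integer. Then $p=\sum_{s\ge0}P_s$, where $P_s$ is a sum of $m$ integrals of the form $\int\prod_iF_i(x_i,l)\,d\nu$. In each integral:*

- *$F_i$ is a polynomial in $l$ that involves only the latents on which $f_i$ depends;*
- *$\prod_iF_i$ has degree less than $b^s$ in each latent;*
- *$\prod_i\sup_l\|F_i(\cdot,l)\|_\delta\le Ce^{-cb^s}$, where $C,c,\delta$ do not depend on $s$.*

**Proof:** Let $f_{i,s}$ be the truncation of $f_i$ to degree $\lfloor(b^s-1)/m\rfloor$, and put $f_{i,-1}=0$. Let $P_s$ be the integral of

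$$\prod_if_{i,s}-\prod_if_{i,s-1}=\sum_{h=1}^m\Big(\prod_{i<h}f_{i,s}\Big)(f_{h,s}-f_{h,s-1})\Big(\prod_{i>h}f_{i,s-1}\Big).$$

By S2, the middle factor has norm at most $Ce^{-cb^s}$ and the other factors have bounded norm. The sum over $s$ telescopes to $p$. □

We will use the following observation twice. Suppose that $p=\sum_sP_s$, where $P_s$ is a sum of at most $Cb^{sk}$ products of size at most $Ce^{-cb^s}$. List the products by increasing $s$. A product of level $s$ has index $j\le Cb^{sk}$, so its size is at most $Ce^{-cj^{1/k}}$. Hence condition 3 of Theorem 1 holds. We refer to this as *listing by levels*.

We also need the identity

$$1+\prod_{i=1}^mw_i=2^{1-m}\sum_{\substack{\zeta\in\{\pm1\}^m\\ \zeta_1\cdots\zeta_m=1}}\ \prod_{i=1}^m(1+\zeta_iw_i).\tag{4}$$

To verify it, expand the right side. Every monomial other than $1$ and $\prod_iw_i$ cancels.

**Lemma 3** *Let $Q$ be a finite sum of products of finite size, and suppose $Q>0$ on the cube. Then $Q$ is a finite positive combination of products of probability densities, each with finite norm $\|\cdot\|_\delta$. If the original factors are polynomials, so are these densities.*

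**Proof:** Let $\min Q=2a$, and let $Q$ have $J$ terms. Let $\mathcal B$ be the Bernstein operator of degree $D$ in every observed coordinate. It preserves constants and maps products to products. Moreover, $\mathcal B(Q-a)$ is a positive combination of products of nonnegative polynomials.

Replace the factors in each term of $Q$ by their Bernstein approximations, one at a time. This gives

$$Q-\mathcal BQ=\sum_{j=1}^{mJ}\mu_j\prod_iw_{ij},$$

where $\mu_j\ge0$, $|w_{ij}|\le1$ on the cube, and $\sum_j\mu_j\to0$ as $D\to\infty$. Fix $D$ such that $\sum_j\mu_j<a$. Then

$$Q=\mathcal B(Q-a)+\Big(a-\sum_j\mu_j\Big)+\sum_j\mu_j\Big(1+\prod_iw_{ij}\Big).$$

Apply (4) to the last sum, discard products that vanish identically, and normalize each factor. □

Let $\nu_0$ be the distribution of $l=(\cos t_1,\dots,\cos t_k)$ when $t$ is uniform on $[0,\pi]^k$.

**Lemma 4** *There is a constant $C_0$, depending only on $m\ge2$ and $k\ge1$, with the following property. For every $D$ there are polynomials $e_{ij}(l)$, for $i\in[m]$ and $j\ge1$, such that:*

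(a) *$|e_{ij}|\le C_0\,j$ on the cube;*

(b) *$e_{ij}$ has degree at most $C_Dj^{1/k}$ in each variable, where $C_D$ does not depend on $j$;*

(c) *$\int\prod_ie_{ij_i}\,d\nu_0$ equals $1$ if $j_1=\dots=j_m$, and equals $0$ otherwise;*

(d) *this integral is $0$ if some, but not all, of the factors are replaced by polynomials in $l_1$ of degree at most $D$.*

**Proof:** Polynomials in $l$ are the same as cosine polynomials in $t$, with the same degrees. For $N\ge1$ and $a\in[N]$, put $\theta_a=\pi(a-\frac12)/N$ and

$$\ell_a(t)=\frac1N\Big(1+2\sum_{h=1}^{N-1}\cos h\theta_a\cos ht\Big),\qquad \Delta_a(t)=1+2\sum_{h=1}^{mN}\cos h\theta_a\cos ht .$$

Discrete cosine orthogonality shows that $\ell_a(\theta_{a'})$ is $1$ for $a=a'$ and $0$ otherwise. Averaging a cosine polynomial of degree at most $mN$ against $\Delta_a$ evaluates it at $\theta_a$. For $\alpha\in[N]^k$, define $\ell_\alpha$ and $\Delta_\alpha$ by taking products over the coordinates. Then

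$$\int\ell_{\alpha^1}\cdots\ell_{\alpha^{m-1}}\Delta_{\alpha^m}\,d\nu_0=\mathbf 1\{\alpha^1=\dots=\alpha^m\}.\tag{5}$$

This gives (c) within one value of $N$. To separate different values, we multiply by rapidly oscillating cosines. Set

$$B=2^{m+1},\qquad H=2m(m+D)+1,\qquad c_i=2^{i-1}\ \ (i<m),\qquad c_m=2^{m-1}-1 .$$

A signed sum of a nonempty subfamily of the $c_i$ vanishes only if it is $\pm(c_1+\dots+c_{m-1}-c_m)$. Indeed, a signed sum of distinct powers of two is nonzero, and $c_m$ is the sum of all the others.

Enumerate the pairs $(s,\alpha)$, with $s\ge0$ and $\alpha\in[B^s]^k$, by increasing level $s$. For the $j$th pair, take $N=B^s$ and define

$$e_{ij}=\cos(Hc_iB^st_1)\,\ell_\alpha(t)\quad(i<m),\qquad e_{mj}=2^{m-1}\cos(Hc_mB^st_1)\,\Delta_\alpha(t).$$

We have $B^{sk}\le B^kj$, $|\ell_a|\le2$ and $|\Delta_a|\le2mN+1$. This proves (a) and (b).

Now consider an integral in (c) or (d), and let $s$ be the largest level that occurs in it. The integrand is even in $t_1$, so we may average over a full period. Expand it in exponentials of $t_1$. The frequency of each term has three parts:

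- The leading cosines of level $s$ contribute $HB^s$ times a signed sum of a nonempty subfamily of the $c_i$.
- The leading cosines of lower levels contribute at most $2^mHB^{s-1}=HB^s/2$ in absolute value.
- All remaining factors contribute at most $m(m+D)B^s<HB^s/2$ in absolute value.

A term can therefore have frequency zero only if the signed sum vanishes. This forces all $m$ factors to be of level $s$, which proves (d) and the case of unequal levels in (c). When all factors have level $s$, exactly two sign patterns survive, each with coefficient $2^{-m}$. The factor $2^{m-1}$ and (5) then give (c). □

**Proof of Theorem 1:** That 2 implies 3 is immediate.

*1 implies 3.* Apply Lemma 2 with $b=2$. By S3, each integral of level $s$ is a sum of at most $2^{sk}$ products, each of size at most $Ce^{-c2^s}$. Listing by levels gives 3.

*3 implies 2.* After changing signs and rescaling, assume that $\lambda_j\ge0$ and $\|u_{ij}\|_\delta\le\frac12$. Choose $J$ such that $a=\sum_{j>J}\lambda_j<\frac12\min p$. Then

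$$p=\Big(\sum_{j\le J}\lambda_j\prod_iu_{ij}-a\Big)+\sum_{j>J}\lambda_j\Big(1+\prod_iu_{ij}\Big).$$

The first bracket is positive, so Lemma 3 turns it into finitely many classes. By (4), each later term gives $2^{m-1}$ classes with weights at most $C\lambda_j$. Their factors $1\pm u_{ij}$ have mean at least $\frac12$, so the normalized factors have norm at most $3$. Listing the classes in this order gives 2.

*3 implies 1.* The construction has four steps.

*Step 1: a margin for positivity.* Let $S_iu=(1-\tau)u+\tau\bar u$, where $\bar u$ is the average of $u$ over $x_i$. Its inverse is $u\mapsto(u-\tau\bar u)/(1-\tau)$. As $\tau\to0$, the function $q=S_1^{-1}\cdots S_m^{-1}p$ tends uniformly to $p$. Fix $\tau\in(0,\frac12)$ such that $q>0$.

The function $q$ has mean one. Applying the inverses termwise shows that it satisfies condition 3. Write $q=\sum_j\lambda_j\prod_iu_{ij}$, with $\lambda_j\ge0$ and $\|u_{ij}\|_\delta\le1$.

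*Step 2: the leading terms.* Let $Q$ be the sum of the first $J$ terms. Choose $J$ so large that $Q>0$, the mean of $Q$ is $\gamma^m$ with $\gamma\ge\frac12$, and

$$C_0\sum_{j>J}2j\,\lambda_j^{1/m}\le\tau/16 .$$

By Lemma 3, $Q=\gamma^m\sum_{a=1}^r\pi_a\prod_iv_{ia}$, where the $v_{ia}$ are densities and $\sum_a\pi_a=1$.

Partition the range of $l_1$ into intervals with $\nu_0$-probabilities $\pi_a$. Let $\chi_a$ be the Bernstein polynomial of degree $D$ for the indicator of the $a$th interval. These polynomials are nonnegative and sum to one. As $D\to\infty$, they converge to the indicators away from the endpoints. Put

$$g_i(x_i,l)=\gamma\sum_{a=1}^rv_{ia}(x_i)\chi_a(l_1).$$

Then $g_i\ge0$, and its average over $x_i$ is $\gamma$. The difference $Q-\int\prod_ig_i\,d\nu_0$ is a linear combination of the $r^m$ fixed products $\prod_iv_{ia_i}$. By dominated convergence, its coefficients tend to zero as $D\to\infty$.

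Write $R=q-\int\prod_ig_i\,d\nu_0$ as a series in the following way. Put these $r^m$ terms in the first odd positions. For $j>J$, put the $j$th term of $q$ in position $2j$. Fill the other positions with zeros. Dividing the size of each term equally among its factors gives

$$R=\sum_j\prod_iw_{ij}(x_i),\qquad\|w_{ij}\|_\delta\le\eta_j .$$

Fix $D$ so large that the odd positions contribute at most $\tau/16$ to $C_0\sum_jj\eta_j$. This is possible because $C_0$ and $r$ do not depend on $D$. We now have

$$C_0\sum_jj\,\eta_j\le\tau/8,\qquad\eta_j\le Ce^{-cj^{1/k}} .\tag{6}$$

*Step 3: the remainder.* Take the polynomials of Lemma 4 for this $D$, and put

$$h_i(x_i,l)=\sum_jw_{ij}(x_i)\,e_{ij}(l).$$

By (a) and (6), $|h_i|\le\tau/8$ on the cube. Let the coordinates of $x_i$ lie in $E_\delta$ and those of $l$ in $E_{\delta'}$. By S1, (a) and (b), the $j$th term is then bounded by

$$Cj\exp\big((k\delta'C_D-c)\,j^{1/k}\big).$$

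This is summable for small $\delta'>0$, so $h_i$ is analytic.

Expand $\prod_i(g_i+h_i)$ and integrate term by term. By (d), all terms that contain both a $g$ and an $h$ vanish. By (c), $\int\prod_ih_i\,d\nu_0=R$. Hence

$$\int\prod_i(g_i+h_i)\,d\nu_0=q .$$

*Step 4: normalization.* Let $F_i=S_i(g_i+h_i)$. This function is analytic and satisfies $F_i\ge\tau\gamma-\tau/8>0$. Applying $S_1\cdots S_m$ to the last identity gives $p=\int\prod_iF_i\,d\nu_0$.

Let $z_i(l)$ be the average of $F_i$ over $x_i$. Set $f_i=F_i/z_i$ and $d\nu=\prod_iz_i\,d\nu_0$. Integrating over $x$ shows that $\nu$ is a probability measure, so this is a $k$-factor model. Finally, use $t$ as the latent vector in place of $l$, rescaled to $[-1,1]^k$. Its density is positive and analytic, and A3 still holds. □

**Proof of Corollary 1:** The marginal densities are bounded above and away from zero. The $\sigma_j$ are therefore within constant factors of the singular values $s_j$ of the kernel $p(x_1,x_2)$ under the uniform measure. Whether the trivial singular value is counted does not affect the criterion.

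If condition 3 holds, truncating the series gives $s_{r+1}\le\sum_{j>r}|\lambda_j|\le Ce^{-cr^{1/k}}$.

Conversely, let $p=\sum_js_ju_j(x_1)v_j(x_2)$ be the singular value decomposition, with $s_j>0$. The function $s_ju_j=\int p(\cdot,x_2)v_j(x_2)\,dx_2$ has norm $\|s_ju_j\|_\delta\le C$. By S2, the Legendre coefficient of $u_j$ of index $\alpha$ is bounded by

$$\min\big(1,\ Ce^{-c|\alpha|}/s_j\big)\le Cs_j^{-1/4}e^{-c|\alpha|/4}.$$

By S1, $\|u_j\|_{\delta'}\le Cs_j^{-1/4}$ for some $\delta'>0$ independent of $j$. The same holds for $v_j$. The $j$th product thus has size at most $Cs_j^{1/2}$, which gives condition 3. □

**Proof of Theorem 2:** Follow Steps 1–4 with $k=1$, using the supremum on the real cube in place of $\|\cdot\|_\delta$.

The function $q$ of Step 1 is smooth. Use its Legendre expansion in all coordinates, ordered by total degree. Repeated integration by parts with the Legendre differential operator shows that the coefficients decay faster than any power of the degree. The $j$th term is therefore a product of polynomials of degree at most $j$, and $\lambda_j$ decays faster than any power of $j$.

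Step 2 is unchanged, except that the second bound in (6) becomes decay faster than any power. In Step 3, each $w_{ij}e_{ij}$ is a polynomial of degree $O(j)$, bounded by $C_0j\eta_j$. By Markov's inequality for polynomials, each differentiation multiplies this bound by $O(j^2)$. All differentiated series converge uniformly, so $h_i$ is $C^\infty$. The integral identity and Step 4 are unchanged. □

The following lemma gives the lower bounds in Theorem 3.

**Lemma 5** *In the setting of Theorem 3, part 2, let $\kappa=\min(k,m-1)$. With probability one, the following holds for all large $j$, where $N=2^j$. No $r$-class model with $r\le N^\kappa/(2\kappa+4)$ matches all the moments*

$$M_{\alpha,a}=E\Big[\varphi_a(X_m)\prod_{i\le\kappa}\varphi_{\alpha_i}(X_i)\Big],\qquad\alpha\in[N]^\kappa,\ a\in[N],$$

*to within $e^{-j^3N}$.*

**Proof:** We bound the density of the random vector $M$, and then the volume of the set of vectors that such models can match.

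Let $g_{i,a}(l)=E[\varphi_a(X_i)\mid L=l]$. By (2),

$$g_{i,a}=g^0_{i,a}+\varepsilon\sum_\beta\xi_{i,a,\beta}\,\rho^{a+|\beta|}\varphi_\beta,\qquad|g_{i,a}|\le\sqrt{2a+1},$$

where $g^0_{i,a}$ comes from the starting model. Regard $\beta\in[N]^\kappa$ as an index for the first $\kappa$ latents. Define two matrices of order $N^\kappa$ by

$$\Gamma_{\alpha\beta}=\int\Big(\prod_{i\le\kappa}g_{i,\alpha_i}\Big)\varphi_\beta\,d\nu,\qquad W_{\alpha\beta}=\int\varphi_\alpha\varphi_\beta\,d\nu .$$

*Step 1: $\log\det W\ge-CN^{\kappa+1}$.* The density of the first $\kappa$ latents is bounded away from zero on some set $S$ of positive measure. Let $P=\sum_\beta c_\beta\varphi_\beta$ with $\sum_\beta c_\beta^2=1$. Then $\sup|P|\ge1$, and $P$ has total degree at most $\kappa N$.

On at least half of $S$, the value of $P^2$ is at most twice its average over $S$. Applying S4 to that subset gives $\int P^2d\nu\ge e^{-CN}$. So every eigenvalue of $W$ is at least $e^{-CN}$.

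*Step 2: $\det\Gamma$ is rarely small.* Suppose that $y$ is uniform on $[-w,w]$. For every complex $z$,

$$E\log|y-z|\ge E\log|y|=\log w-1 .$$

Let $P(y)$ have degree at most $D$, with coefficient $c_*$ on $y^D$. Factoring $P$ gives

$$E\log|P(y)|\ge\log|c_*|+D(\log w-1).\tag{7}$$

For $i\le\kappa$ and $a\in[N]$, let $y_{i,a}$ be the random coefficient that (2) adds to $\varphi_a(l_i)$ in $g_{i,a}$. These variables are independent, and $y_{i,a}$ is uniform on $[-\varepsilon\rho^{2a},\varepsilon\rho^{2a}]$. Condition on all other coefficients.

Row $\alpha$ of $\Gamma$ is affine in each of $y_{1,\alpha_1},\dots,y_{\kappa,\alpha_\kappa}$ and involves no other $y$. The coefficient of their product is row $\alpha$ of $W$. Hence $\det\Gamma$ has degree at most $N^{\kappa-1}$ in each $y_{i,a}$, and the coefficient of $\prod_{i,a}y_{i,a}^{N^{\kappa-1}}$ is $\det W$. Applying (7) to one variable at a time gives

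$$E\log|\det\Gamma|\ \ge\ \log\det W+N^{\kappa-1}\sum_{i,a}\big(\log(\varepsilon\rho^{2a})-1\big)\ \ge\ -CN^{\kappa+1}.$$

The entries of $\Gamma$ are bounded by $(2N+1)^\kappa$, so $\log|\det\Gamma|\le CN^{\kappa+1}$ always. Markov's inequality, applied to the nonnegative variable $CN^{\kappa+1}-\log|\det\Gamma|$, yields

$$\Pr\big(\log|\det\Gamma|<-j^2N^{\kappa+1}\big)\le C/j^2 .\tag{8}$$

*Step 3: the density of $M$.* The matrix $\Gamma$ does not involve the coefficients of indicator $m$. Condition on everything except the $\xi_{m,a,\beta}$ with $a\in[N]$ and $\beta\in[N]^\kappa$. Then

$$M_{\alpha,a}=\text{constant}+\varepsilon\sum_{\beta\in[N]^\kappa}\Gamma_{\alpha\beta}\,\rho^{a+|\beta|}\xi_{m,a,\beta}.$$

This is an affine map of $\mathbb R^{N^{\kappa+1}}$ with Jacobian $|\det\Gamma|^N\prod_{a,\beta}\varepsilon\rho^{a+|\beta|}$. Outside the event in (8), the conditional Lebesgue density of $M$ is therefore at most $\exp((j^2+C)N^{\kappa+2})$.

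*Step 4: counting.* The moment vector of an $r$-class model is a polynomial function of $r$ weights and $r(\kappa+1)N$ marginal moments, all bounded by $\sqrt{2N+1}$. Take $r=\lfloor N^\kappa/(2\kappa+4)\rfloor$. There are then at most $N^{\kappa+1}/2$ parameters, and the map is $N^C$-Lipschitz in the supremum norm.

Put $\eta=e^{-j^3N}$. The vectors within $\eta$ of the image of this map are covered by $(N^C/\eta)^{N^{\kappa+1}/2}$ cubes of side $4\eta$. Their total volume is at most

$$(16N^C\eta)^{N^{\kappa+1}/2}\le\exp\big(-(j^3/2-C)N^{\kappa+2}\big).$$

The probability that $M$ lies in this set is thus at most

$$C/j^2+\exp\big(-(j^3/2-j^2-C)N^{\kappa+2}\big).$$

This is summable in $j$, and the Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 3:** For part 1, expand $p$ in its first $m-1$ variables:

$$p(x)=\sum_\alpha\varphi_{\alpha_1}(x_1)\cdots\varphi_{\alpha_{m-1}}(x_{m-1})\,u_\alpha(x_m).$$

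By S1 and S2, for small $\delta$ the term of index $\alpha$ has size at most $Ce^{-c|\alpha|}$. At most $(D+1)^{m-1}$ indices have $|\alpha|\le D$. Ordering the terms by $|\alpha|$ gives condition 3 of Theorem 1 with $k=m-1$.

For part 2, let $\kappa=\min(k,m-1)$, and fix a model for which the conclusion of Lemma 5 holds. Part 1 gives $\dim(p)\le\kappa$. Suppose that $\dim(p)\le\kappa-1$. Apply Lemma 1 with $D=\lceil Cj^3N\rceil$, where $N=2^j$ and $C$ is large. The resulting model matches the moments of Lemma 5 to within $e^{-j^3N}$, and it has $O((j^3N)^{\kappa-1})=o(N^\kappa)$ classes. This is a contradiction, so $\dim(p)=\kappa$.

It remains to treat $\hat r_n$. Both the number of moments in its definition and the bounds on the corresponding functions are polynomial in $\log n$. By Hoeffding's inequality and the Borel–Cantelli lemma, all sample moments are almost surely within $n^{-1/3}$ of their true values for large $n$.

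Apply Lemma 1 to a $\kappa$-factor model for $p$, with $D=\lceil C\log n\rceil$ and $C$ large. It matches the true moments to within $n^{-1/3}$. Hence $\hat r_n=O((\log n)^\kappa)$.

For the lower bound, let $j$ be the largest integer with $j^32^j\le\frac15\log n$, and put $N=2^j$. Then $N\le\log n$ and $N=(\log n)^{1-o(1)}$. For large $n$, the fitted model matches the true moments to within $2n^{-1/4}\le e^{-j^3N}$. Lemma 5 gives $\hat r_n>N^\kappa/(2\kappa+4)$, and the stated limit follows. □

**Proof of Theorem 4:** *Part 1.* Fix a decomposition of $T_G(b)$ into at most $b^k$ product tensors. Let $A$ bound, for each of them, the product of the $\ell_1$ norms of its factors. The tensor $T_G(b^s)$ is the $s$th Kronecker power of $T_G(b)$. It therefore has a decomposition into at most $b^{sk}$ product tensors, with the corresponding bound $A^s$.

Apply Lemma 2 with this $b$, and consider an integral of level $s$. Since the latents are independent, S3 can be applied to each one separately. This gives nodes $l_{h,a}$ and weights $w_{h,a}\in[0,1]$, for $h\in[K]$ and $a\in[b^s]$, such that the integral equals

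$$\sum_{a\in[b^s]^K}\ \prod_hw_{h,a_h}\ \prod_iF_i\big(x_i,(l_{h,a_h})_{h\in\mathrm{pa}(i)}\big).$$

Absorb the weight of each latent into the factor of one of its children. The sum is then the image of $T_G(b^s)$ under a tensor product of $m$ linear maps. The $i$th map sends each basis vector to a function of $x_i$ with norm at most $\sup_l\|F_i(\cdot,l)\|_\delta$.

Applying these maps to the short decomposition writes the integral as a sum of at most $b^{sk}$ products. Each has size at most $CA^se^{-cb^s}\le C'e^{-c'b^s}$. Listing by levels and Theorem 1 give a $k$-factor model.

*Part 2.* Let $k=\lfloor\omega d\rfloor+1$. The rank of $T_{G_d}(b)$ is $b^{\omega d+o(1)}$, which is at most $b^k$ for large $b$. Now apply part 1.

*Part 3.* The upper bound is part 2. For the lower bound, let $k=\dim(p_d)$. We first obtain an approximate algorithm for one matrix size, and then an exact algorithm for all sizes.

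Put $\psi_a=5^a\varphi_a$. If $Y$ and $Y'$ are the two indicators of a latent $L$, then (3) gives $E[\psi_a(Y)\mid L]=\varphi_a(L)$. Hence $E[\psi_a(Y)\psi_{a'}(Y')]=\mathbf 1\{a=a'\}$.

Fix $N$, and let $n=N^d$. For each block, form all products of one function $\psi_a$ per indicator, with $0\le a<N$. This gives $n^2$ test functions per block, each bounded by $e^{CN}$. The expectations of products of three test functions, one from each block, form the tensor

$$T=\sum_{\alpha,\beta,\gamma\in[n]}\mathbf e_{\alpha\beta}\otimes\mathbf e_{\beta\gamma}\otimes\mathbf e_{\gamma\alpha},$$

which is the tensor of $n\times n$ matrix multiplication.

Under an $r$-class model, the corresponding tensor of expectations has rank at most $r$. Apply Lemma 1 with $D$ a large constant multiple of $N$, and approximate the factors of the resulting tensor by rational vectors. We obtain

$$T=T'+E,\qquad\max|E_{uvw}|\le e^{-N},$$

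where $T'$ is a sum of $r\le(CN)^k$ rational product tensors. The tensor $E$ is rational and is a sum of $n^4$ rational product tensors.

Fix $\eta\in(0,1)$, and take $N$ so large that $4n^4e^{-\eta N}<\frac12$. View $T$ as a matrix whose rows are indexed by the first block. Its $n^2$ rows are orthogonal and have length $\sqrt n$, while $E$ has Frobenius norm less than one. It follows that $r\ge n^2$.

The Kronecker power $T^{\otimes t}$ multiplies matrices of order $n^t$. Expand $(T'+E)^{\otimes t}$ into $2^t$ terms, and keep those with at most $\eta t$ factors equal to $E$. The entries of $T'$ are bounded by $2$, so the entries of each discarded term are bounded by $2^te^{-\eta Nt}$. On zero-one inputs, the total error in any output is thus at most

$$2^t\cdot n^{4t}\cdot2^te^{-\eta Nt}=(4n^4e^{-\eta N})^t<\tfrac12 .$$

Evaluating the retained terms and rounding therefore gives the exact integer product.

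Each retained term is a Kronecker product of $t$ bilinear maps, with decompositions of lengths $r_1,\dots,r_t\in\{r,n^4\}$. These satisfy $\prod_hr_h\le r^tn^{4\eta t}$. To evaluate the term, apply a Kronecker product of $t$ fixed matrices to each input, multiply the two results entrywise, and apply a third such Kronecker product.

Apply the Kronecker factors one at a time. Since every $r_h\ge n^2$, all intermediate vectors have length at most $\prod_hr_h$. With $N$ fixed, the evaluation takes $O(t\prod_hr_h)$ arithmetic operations. After clearing the fixed denominators, all numbers have $O(t)$ bits.

The total cost is at most $t^{O(1)}(2rn^{4\eta})^t$ bit operations. Matrices of other orders can be padded with zeros. Therefore

$$\omega_{\rm bit}\le\frac{\log\big(2(CN)^k\big)}{d\log N}+4\eta .$$

Letting $N\to\infty$ and then $\eta\to0$ gives $\omega_{\rm bit}\le k/d$. □
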